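\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\medskip\noindent\emph{#1.}}
\newcommand{\app}[2]{\section{Appendix #1: #2}\setcounter{equation}{0}%
  \renewcommand{\theequation}{#1.\arabic{equation}}}

\title{Bayesian Rate Estimation to All Orders:\\ Universal Bounds and Local Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the posterior of a Poisson rate under a geometric Brownian prior, which Auconi, Codello, Burioni and Caldarelli expanded formally to second order in the local variance $\nu$.
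We first prove a bound that needs no small parameter. For every spike train, volatility and observation time, the posterior precision of the log-rate lies between $1/v-7$ and $1/v+2$, where $v$ is the variance of the Gaussian approximation at the maximum \textit{a posteriori} curve.
We then extend the expansion to all orders and all cumulants, with remainder of size $A^{L+1}L!\,\nu^L$ at order $L$, and show that for small $\nu$ its Borel sum is exact.
The constants depend on the range of the curve, but not on its regularity or on the length of the record. A local version of the remainder bound allows arbitrary data away from the observation time.
For data drawn from the model, this proves the second order formulas with error $\Oh_P(\nu^{5/2})$ and gives the next terms of the variance and skewness in closed form.
\end{abstract}

Spike trains, photon arrivals and receptor binding events pose the same question: which rate produced the events, and how well is it known?
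Bayesian field theory \cite{bialek,ensslin,kinney} answers it by treating the posterior over paths as a Gibbs measure.
The path of least energy is the maximum \textit{a posteriori} (MAP) estimate, and the fluctuations around it give the error bars.

For Poisson events with a geometric Brownian motion (GBM) prior \cite{mora}, Auconi \textit{et al.}\ \cite{auconi} expanded these fluctuations in the local variance $\nu$.
They obtained the mean, variance and skewness through order $\nu^2$, including corrections due to the shape of the MAP curve, and tested them by simulation.
Their derivation has no remainder estimate. It presumes a small $\nu$, a slowly varying MAP curve, and an observation time far from the ends of the record.

Related expansions have a long history.
For diffusions observed in Gaussian noise there are the ray expansion of Ref.~\cite{katzur}, the approximate smoother of Ref.~\cite{picard}, and recent expansions of any fixed order for small system noise \cite{kurisaki}.
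General error bounds for Laplace's method \cite{spokoiny,katsevich} need the dimension, or an effective dimension, to be small compared with the large parameter, whereas here it grows with the length of the record.
Borel summability has been studied for other path integrals \cite{rezende,harge,serone}, and expansions uniform in the volume are known for lattice fields \cite{sjostrand00} and for polynomial interactions \cite{ems}.
We know of no result that covers an exponential interaction with a data-dependent coefficient on an arbitrarily long interval.

In this paper we strengthen the result of Ref.~\cite{auconi} in two directions.
Theorem~\ref{th:universal} bounds the total effect of the nonlinearity, with numerical constants and for all data.
Theorems~\ref{th:borel} and \ref{th:local} give the expansion to every order, with errors that are exponentially small after optimal truncation and do not grow with the record.
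We then prove the scaling relation that orders the shape corrections, and compute the first terms beyond those of Ref.~\cite{auconi}.
The proofs are in the appendices.

\section{The rate estimation problem}

Let $D$ be a set of $m\ge1$ event times in $(0,T)$, modeled as a Poisson process of rate $r_t=e^{s_t}$.
The prior is $ds=\sigma\,dW-\sigma^2dt/2$, with known $\sigma>0$ and a flat initial law.
The posterior is proportional to $e^{-V}$, where
\begin{equation}
V[s]=\frac{s_T-s_0}{2}+\int_0^T\Big(\frac{\dot s_t^2}{2\sigma^2}+e^{s_t}\Big)dt-\sum_{w\in D}s_w ,
\end{equation}
and the kinetic term stands for the Wiener measure.

\section{Classical solution}

The functional $V$ is strictly convex and coercive on $H^1$, so it has a unique minimizer $s^*$.
Choose a reference rate $\alpha>0$ and set
\begin{equation}
\tau=\frac1{\sigma\sqrt\alpha},\qquad \nu=\frac{\sigma}{2\sqrt\alpha},\qquad \hbar=2\nu .
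\end{equation}
From now on time is measured in units of $\tau$, with origin at the observation time. The record becomes an interval $I=[t_-,t_+]$ containing $0$, possibly as an endpoint.
We write
\[
a_t=e^{\xi_t}=e^{s_t^*}/\alpha,\qquad f_t=a_t-1 .
\]
Ref.~\cite{auconi} takes $\alpha=e^{s_0^*}$, and its shape function is $\alpha$ times our $f$.
The Euler--Lagrange equation is
\begin{equation}\label{map}
\ddot\xi=e^{\xi}-\hbar\sum_{w\in D}\delta_w,\qquad \dot\xi(t_\pm)=-\hbar/2 .
\end{equation}

\section{Posterior fluctuations}

Let $x_t=s_t-s_t^*$ and $\Phi(x)=e^x-1-x$.
By the Cameron--Martin formula and Eq.~\eqref{map}, $x_t$ is a Brownian motion of variance $\hbar$ per unit time, with flat initial law, reweighted by $\exp[-\hbar^{-1}\int_Ia_t\Phi(x_t)dt]$.
This is the equilibrium law of the Langevin equation used in Ref.~\cite{auconi}.
It makes sense for every $\nu>0$ and every continuous $a>0$, so we may vary $\nu$ at fixed $a$.
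We denote by $\kappa_n$ the cumulants of $x\equiv x_0$.

We shall use the Markov property in $t$ in place of the Langevin dynamics.
The density of $x$ is proportional to $e^{-U(x)}\equiv\psi^-(0,x)\psi^+(0,x)$, where
\begin{equation}\label{fk}
\psi^-(t,x)=\E\exp\Big[-\frac1\hbar\int_{t_-}^ta_{t'}\Phi\big(x+\sqrt\hbar\,B_{t-t'}\big)dt'\Big].
\end{equation}
Here $B$ is a standard Brownian motion, and $\psi^+$ is the mirror image of $\psi^-$ on $[t,t_+]$.
We state formulas for $\psi^-$ and drop the superscript; those for $\psi^+$ follow by reversing time.
The Feynman--Kac equation $\partial_t\psi=\frac\hbar2\psi_{xx}-\hbar^{-1}a\Phi\psi$ shows that $u=-\hbar\,\partial_x\ln\psi$ solves the Burgers equation
\begin{equation}\label{burgers}
\partial_tu+uu_x=\frac\hbar2u_{xx}+a_t(e^x-1),\qquad u(t_-,\cdot)=0 .
\end{equation}

\section{The linear regime}

If $e^x-1$ is replaced by $x$, then $u=\omega x$, with $\dot\omega=a-\omega^2$ and $\omega(t_-)=0$.
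The resulting variance is
\begin{equation}
v=\hbar/P=\hbar\,g_{0,0},\qquad P=\omega^-(0)+\omega^+(0),
\end{equation}
where $g_{t,t'}$ is the Neumann Green function of $-\partial_t^2+a$.
Thus $v$ is the variance of the Laplace approximation. It keeps the whole shape of the MAP curve and does not depend on $\alpha$.
The nonlinearity changes the precision $1/v$ by a bounded amount, whatever the data.

\begin{theorem}\label{th:universal}
For every nonempty spike train, every $\sigma>0$ and every observation time,
\begin{equation}\label{Ubounds}
0\le U'(0)\le1,\qquad -2\le U''(0)-\frac1v\le1,\qquad 0\le U'''\le U''\ \text{ on }\mathbb R .
\end{equation}
The posterior variance satisfies
\begin{equation}\label{precision}
\frac1v-7\le\frac1{\kappa_2}\le\frac1v+2 .
\end{equation}
Moreover $\kappa_1\le0$ and $\kappa_3\le0$, and $\kappa_1\ge-2v/(1-4v)$ when $v<1/4$.
\end{theorem}

The proof is in Appendix A.
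For instance, $v=0.01$ guarantees $0.98\le\kappa_2/v\le1.08$, even next to a burst, a long silence or an end of the record.
The negative mean and skewness found perturbatively in Ref.~\cite{auconi} never change sign.
The order of the error in Eq.~\eqref{precision} is optimal, because $1/\kappa_2-1/v\to-1/9$ in the homogeneous case below.

\section{The perturbative expansion}

Insert the formal series $u=\sum_{\ell,k\ge0}\hbar^\ell u_{\ell k}(t)x^k$ in Eq.~\eqref{burgers}. This gives $u_{00}=0$, $u_{01}=\omega$, and in general
\begin{equation}\label{recursion}
\dot u_{\ell k}+\frac{k+1}2(u^2)_{\ell,k+1}=\frac{(k+1)(k+2)}2u_{\ell-1,k+2}+\frac{a}{k!}\mathbb I_{\ell=0,\,k\ge1},\qquad u_{\ell k}(t_-)=0,
\end{equation}
with $u_{-1,k}=0$.
The system is triangular when ordered by the degree $d=k+2\ell-1$, and then by $\ell$.
For $d\ge1$ each equation is linear, with damping $(k+1)\omega$. The first four are
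\begin{equation}\label{firstfour}
\begin{aligned}
\dot u_{02}+3\omega u_{02}&=a/2, & \dot u_{03}+4\omega u_{03}&=a/6-2u_{02}^2,\\
\dot u_{10}+\omega u_{10}&=u_{02}, & \dot u_{11}+2\omega u_{11}&=3u_{03}-2u_{10}u_{02}.
\end{aligned}
\end{equation}
Put $U_{\ell k}=u^-_{\ell k}(0)+u^+_{\ell k}(0)$.
We define $\kappa_{n,j}$ as the coefficient of $\nu^j\beta^n/n!$ in the formal Gaussian expansion of the one-dimensional integral
\begin{equation}\label{formal}
\ln\int dx\,\exp\Big[\beta x-\sum_{\ell,k}\hbar^{\ell-1}U_{\ell k}\frac{x^{k+1}}{k+1}\Big].
\end{equation}
It is a polynomial in $1/P$ and finitely many $U_{\ell k}$. In particular $\kappa_{n,0}=0$, $\kappa_{2,1}=2/P$, $\kappa_{3,1}=0$, and
\begin{equation}\label{low}
\begin{gathered}
\kappa_{1,1}=-\frac{2U_{10}}P-\frac{2U_{02}}{P^2},\qquad \kappa_{3,2}=-\frac{8U_{02}}{P^3},\\
\kappa_{2,2}=4\Big[-\frac{U_{11}}{P^2}+\frac{2U_{02}U_{10}-3U_{03}}{P^3}+\frac{4U_{02}^2}{P^4}\Big].
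\end{gathered}
\end{equation}
Each order is therefore obtained, at all observation times, from one forward and one backward integration of ordinary differential equations. No expansion in $f$ has been made.

\begin{theorem}\label{th:borel}
For each $\Lambda\ge1$ there are $A,\nu_0>0$, depending only on $\Lambda$, with the following property.
Let $|I|\ge2$ and $\Lambda^{-1}\le a\le\Lambda$ on $I$.
Then each $\kappa_n$ extends holomorphically to the half-disc $|\nu|<\nu_0$, $\Re\nu>0$, and there
\begin{equation}\label{gevrey}
\Big|\kappa_n-\sum_{j<L}\kappa_{n,j}\nu^j\Big|\le n!\,A^{L+1}L!\,|\nu|^L\qquad(n\ge1,\ L\ge0).
\end{equation}
The series $\mathcal B_n(z)=\sum_j\kappa_{n,j}z^j/j!$ converges near $0$ and continues analytically along the positive axis, and
\begin{equation}\label{borelsum}
\kappa_n=\frac1\nu\int_0^\infty e^{-z/\nu}\mathcal B_n(z)\,dz\qquad(0<\nu<\nu_0).
\end{equation}
\end{theorem}

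The proof occupies Appendices B--D.
Stopping at $L\approx1/(A\nu)$ leaves an error $\Oh(n!\,e^{-c/\nu})$, and Eq.~\eqref{borelsum} recovers even this error from the coefficients.

Over a long record a GBM explores an ever wider range, and it may pass through quiet stretches where no expansion applies.
The next result, proved in Appendix E, shows that such stretches do not spoil the expansion elsewhere.

\begin{theorem}\label{th:local}
The constants $A,\nu_0$ can be chosen so that the following also holds.
Let $|I|\ge2$ and $R\ge A$, and assume $\Lambda^{-1}\le a\le\Lambda$ only on $I_R=I\cap[-R,R]$.
Let $\kappa^R_{n,j}$ be the coefficients computed with $I_R$ in place of $I$.
Then, for $0<\nu<\nu_0$, the cumulants of the full posterior satisfy
\begin{equation}
\Big|\kappa_n-\sum_{j<L}\kappa^R_{n,j}\nu^j\Big|\le n!\,\big(A^{L+1}L!\,\nu^L+Ae^{-R/A}\big)\qquad(n\ge1,\ L\ge0).
\end{equation}
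\end{theorem}

\section{Homogeneous case}

Let $a\equiv1$ and $t_\pm\to\pm\infty$. The solution of Eq.~\eqref{recursion} tends to its stationary value,
\[
u=\Big(x+\frac{x^2}6+\frac{x^3}{36}+\frac{x^4}{270}+\frac{x^5}{2592}\Big)
+\hbar\Big(\frac16+\frac x{72}+\frac{x^2}{2160}-\frac{x^3}{8640}\Big)
-\hbar^2\Big(\frac1{540}+\frac x{25920}\Big)+\dots,
\]
where all terms of degree $d\le4$ are shown.
The corresponding formal $\psi$ solves $-\frac{\hbar^2}2\psi''+\Phi\psi=\varepsilon\psi$, with
$\varepsilon=\frac12(\hbar u_x-u^2)|_{x=0}=\nu-\nu^2/36+\nu^3/432+\dots$.
Hence $\frac{\nu^2}2(\psi^2)'''=(\Phi-\varepsilon)(\psi^2)'+\frac12\Phi'\psi^2$.
Multiply by $e^{\beta x}$ and integrate by parts, which is valid at each order of the Gaussian expansion. For $\mathcal K(\beta)=\ln\av{e^{\beta x}}$ this gives
\[
(\beta+\tfrac12)\big(e^{\mathcal K(\beta+1)-\mathcal K(\beta)}-1\big)=\beta\big(\mathcal K'(\beta)+\varepsilon\big)+\tfrac12\nu^2\beta^3 .
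\]
The linear part of this equation sends $\beta^k$ to $\frac12k^2\beta^{k-1}$ plus lower powers. So it determines $\mathcal K$ order by order:
\[
\mathcal K=\frac\nu2(\beta^2-\beta)+\frac{\nu^2}{18}(\beta^2-\beta^3)+\frac{\nu^3}{864}(\beta-3\beta^2-4\beta^3+6\beta^4)+\dots
\]
By Theorem~\ref{th:borel}, with errors $\Oh(\nu^4)$,
\begin{equation}\label{homog}
\kappa_1=-\frac\nu2+\frac{\nu^3}{864},\quad
\kappa_2=\nu+\frac{\nu^2}9-\frac{\nu^3}{144},\quad
\kappa_3=-\frac{\nu^2}3-\frac{\nu^3}{36},\quad
\kappa_4=\frac{\nu^3}6 .
\end{equation}
The terms through $\nu^2$ agree with Ref.~\cite{auconi}.

\section{Scaling relation}

The hypothesis of Theorem~\ref{th:local} can be checked by counting events.
For data drawn from the model one also has the scaling $f\sim\sqrt\nu$, which Ref.~\cite{auconi} obtained by linearizing the MAP equation. Both facts are proved in Appendix F.

\begin{proposition}\label{pr:scaling}
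(i) Suppose that $[-R-2,R+2]\subset I$, and that each of its subintervals of unit length contains between $1/(\Lambda_0\nu)$ and $\Lambda_0/\nu$ events.
If $\nu$ is small enough in terms of $\Lambda_0$, then $\Lambda^{-1}\le a\le\Lambda$ on $[-R,R]$, with $\Lambda$ depending only on $\Lambda_0$.

(ii) Draw the rate from the prior conditioned on $r_0=\alpha$, and draw $D$ from this rate.
Let $\nu\to0$ and $R=\ln^2\nu$, and let $I$ be any interval containing $[-4R,4R]$.
With probability tending to one, $\Lambda^{-1}\le a\le\Lambda$ on $[-R,R]$ for an absolute constant $\Lambda$, and
\begin{equation}\label{scaling}
\|f\|_*\equiv\sup_{|t|\le R}\frac{|f_t|}{1+t^2}=\Oh_P(\sqrt\nu).
\end{equation}
The same holds if the reference rate is afterwards changed to $\alpha=e^{s_0^*}$.
\end{proposition}

\section{Shape corrections}

Set $f$ to zero outside $[-R,R]$ and solve Eq.~\eqref{recursion} on the whole line. This amounts to starting $u^\pm$ at $\pm R$ from the stationary values above.
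Let $\kappa_{n,j,p}[f]$ be the Taylor term of degree $p$ in $f$ of the resulting $\kappa_{n,j}$.

\begin{theorem}\label{th:shape}
In the setting of Proposition~\ref{pr:scaling}(ii), with either reference rate, for all fixed $n,M\ge1$,
\begin{equation}\label{double}
\kappa_n=\sum_{2j+p<M}\nu^j\kappa_{n,j,p}[f]+\Oh_P(\nu^{M/2}).
\end{equation}
In particular, with the convention $t_0=t_{p+1}=0$,
\begin{align}
\kappa_2&=\nu+\nu\sum_{p=1}^3\Big(-\frac12\Big)^p\int e^{-\sum_{i=0}^p|t_{i+1}-t_i|}\prod_{i=1}^pf_{t_i}dt_i
+\frac{\nu^2}9+\nu^2\int\mathcal M_tf_t\,dt+\Oh_P(\nu^3),\label{variance}\\
\kappa_3&=-\frac{\nu^2}3+\nu^2\int\big(e^{-2|t|}-e^{-3|t|}\big)f_t\,dt+\Oh_P(\nu^3),\label{skew}
\end{align}
where
\begin{equation}
\mathcal M_t=-\frac19e^{-|t|}+\Big(\frac{11}{24}-\frac{|t|}4\Big)e^{-2|t|}-\frac13e^{-3|t|}.
\end{equation}
\end{theorem}

The proof is also in Appendix F.
The terms $p=1,2$ of Eq.~\eqref{variance} are the first two Taylor terms of the linearized variance, which Ref.~\cite{auconi} expresses through kernels $J$ and $K$.
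In the original units these kernels are therefore $J_t=-\nu^2e^{-2|t|/\tau}$ and, after symmetrization, $K_{t,t'}=\nu^3e^{-(|t|+|t-t'|+|t'|)/\tau}$.
For the mean we find
\begin{equation}\label{mean}
\kappa_{1,1}=-\int g_{0,t}\,a_t\,g_{t,t}\,dt ,
\end{equation}
whose terms of degree one and two in $f$ give the shape correction to the mean in that work.
The case $M=5$ thus proves Eqs.~(14) and (16) of Ref.~\cite{auconi}, with error $\Oh_P(\nu^{5/2})$.

The terms of order $\nu^{5/2}$ are new.
At this order shape and nonlinearity first combine in the variance, and the skewness first depends on the shape.
The kernel in Eq.~\eqref{skew} is nonnegative, so at a peak of the MAP curve, where $f\le0$, it makes the third cumulant more negative.
As a check, the two new kernels integrate to $-1/9$ and $1/3$, as required by the rescaling $\nu^2\to\nu^2/(1+f)$ for constant $f$.

\section{Discussion}

The second order calculation of Ref.~\cite{auconi} is the beginning of a series that determines the one-time posterior cumulants exactly for small $\nu$, on records of any length.
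Outside this regime, the Laplace precision is still correct up to an additive constant.
The first fact comes from the rapid loss of memory of the two filters, which persists for complex $\nu$. The second comes from sign conditions preserved by Eq.~\eqref{burgers}.

Some questions remain open.
We have not computed $A$ and $\nu_0$, and we do not claim that the constants $7$ and $2$ are optimal.
We have not shown that the coefficients do grow factorially.
Exact summation needs a bound on $a$ over the whole record, while Theorem~\ref{th:local} leaves an exponentially small error.
Finally, the volatility was taken as known, and the proofs rely on the Markov property of the prior.

\app{A}{Universal bounds}

We prove Theorem~\ref{th:universal}.
Sign conditions on the third derivative of a potential are familiar from the GHS inequality \cite{emn}.
The bound $|U'''|\le U''$ is the modified self-concordance of Ref.~\cite{bach}, and it can also be derived from the theory of hyperbolically completely monotone densities \cite{bondesson}.
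We argue directly, which also gives the comparison with $v$.

\step{A minimum principle}
Write $p=u_x$, $q=u_{xx}$ and $w=u_{xxx}$.
Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem, see \cite{bl}). Applying this to time discretizations of Eq.~\eqref{fk} gives $p\ge0$.

Up to a factor $\exp(x\hbar^{-1}\int a)$, Eq.~\eqref{fk} has the form $\E[X_1\exp(-e^xX_2)]$, where $X_1,X_2\ge0$ do not depend on $x$ and have all moments.
The $x$-derivatives of its logarithm are polynomials in the averages of $(e^xX_2)^j$ with weight $X_1\exp(-e^xX_2)$.
Since the last factor decreases in $X_2$, these averages are at most $e^{jx}\E[X_1X_2^j]/\E X_1$.
So each $x$-derivative of $u$ grows at most exponentially in $x$, uniformly on $I$.

Let $\mathcal L=\partial_t+u\partial_x-\frac\hbar2\partial_x^2$, and let $F$ be a linear combination of $p,q,w$, so that $F(t_-,\cdot)=0$.
We claim that $(\mathcal L+kp)F\ge0$, with a constant $k\ge0$, implies $F\ge0$.
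Under the normalized weight in Eq.~\eqref{fk}, the path $X_s=x+\sqrt\hbar B_s$ has drift $-u(t-s,X_s)$.
Its law has a bounded density with respect to the Wiener measure, so the growth bounds make the stochastic integrals in It\^o's formula martingales.
Hence $F(t-s,X_s)\exp(-k\int_0^sp)$ is a supermartingale. It ends at zero, which proves the claim.

Differentiating Eq.~\eqref{burgers} gives
\[
\mathcal Lp=ae^x-p^2,\qquad \mathcal Lq=ae^x-3pq,\qquad \mathcal Lw=ae^x-4pw-3q^2 .
\]
Consequently
\begin{align*}
(\mathcal L+3p)q&=ae^x, & (\mathcal L+3p)(p-q)&=2p^2,\\
(\mathcal L+4p)(q-w)&=pq+3q^2, & (\mathcal L+4p)(p+w)&=3(p^2-q^2)+2ae^x .
\end{align*}
Applying the claim to these four equations in turn, we get
\begin{equation}\label{signs}
0\le q\le p,\qquad -p\le w\le q .
\end{equation}

\step{Values at $x=0$}
There $\dot u=-up+\hbar q/2$ lies between $-up$ and $(\hbar/2-u)p$. Hence
\begin{equation}\label{center}
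0\le u(t,0)\le\hbar/2 .
\end{equation}
Next, $\dot p+p^2-a=\hbar w/2-uq$ lies in $[-\hbar p,\hbar p/2]$. Subtracting the equation for $\omega$ gives
\[
-\hbar p\le\partial_t(p-\omega)+(p+\omega)(p-\omega)\le\hbar p/2 .
\]
Since $p,\omega\ge0$, the difference $p-\omega$ cannot leave $[-\hbar,\hbar/2]$.
Now $U'=(u^-+u^+)/\hbar$, so Eq.~\eqref{Ubounds} follows. We also obtain $-U''\le U''''\le U'''$.

\step{Mean and skewness}
Let $Q=U''(0)$. It is positive, since otherwise $U''\equiv0$ and $e^{-U}$ would not be integrable.
The function $U'$ is convex in $x$ and concave in $e^x$, so
\[
Qx\le U'(x)\le1+Q(e^x-1).
\]
Under the law tilted by $e^{\beta x}$, $\beta\ge0$, the average of $U'$ is $\beta$. The tilted mean is therefore at most $\beta/Q$.
Taking $\beta=0$, and then integrating over $\beta\in[0,1]$, gives
\begin{equation}\label{expplus}
\kappa_1\le0,\qquad\av{e^x}\le e^{1/(2Q)} .
\end{equation}
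The density is $\Oh(e^{(Q-1)x})$ as $x\to-\infty$. For $Q>k+1$ we may thus integrate by parts, obtaining $\av{e^{-kx}U'}=-k\av{e^{-kx}}$.
The upper bound on $U'$ then gives $(Q-k-1)\av{e^{-kx}}\le Q\av{e^{-(k-1)x}}$, so
\begin{equation}\label{expminus}
\av{e^{-x}}\le\frac Q{Q-2}\quad(Q>2),\qquad
\av{e^{-2x}}\le\frac{Q^2}{(Q-2)(Q-3)}\le\frac Q{Q-5}\quad(Q>5).
\end{equation}
For $v<1/4$, Jensen's inequality yields $\kappa_1\ge-2/(Q-2)\ge-2v/(1-4v)$.

The function $U(\kappa_1+y)-U(\kappa_1-y)$ is convex on $y\ge0$ and vanishes at $0$.
So $\Delta(y)=e^{-U(\kappa_1+y)}-e^{-U(\kappa_1-y)}$ is nonnegative up to some $y_0$ and nonpositive afterwards.
Since $\int_0^\infty y\Delta=0$, we can take $y_0$ finite, and $\kappa_3$ is a positive multiple of $\int_0^\infty y(y^2-y_0^2)\Delta\le0$.

\step{Variance}
The Cram\'er--Rao and Brascamp--Lieb \cite{bl} inequalities state that, for $U''>0$,
\[
1/\av{U''}\le\kappa_2\le\av{1/U''}.
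\]
Since $U''$ is concave in $e^x$, we have $U''\le Q+U'''(0)(e^x-1)$, with $0\le U'''(0)\le Q$.
For $Q\ge1/2$, Eq.~\eqref{expplus} gives $\av{U''}\le Qe^{1/(2Q)}\le Q+1\le1/v+2$.
If $Q<1/2$, either $U''\le1/2$ everywhere, or we move the origin to a point $x>0$ where $U''=1/2$.
There $U'\ge0$, which is all that Eq.~\eqref{expplus} required of the origin, and we get $\av{U''}\le3/2$.
This proves the upper bound in Eq.~\eqref{precision}.

For the lower bound we may assume $v<1/7$, so that $Q>5$.
Put $F=1/U''$ and $\varsigma=U'''/U''\in[0,1]$.
Then $F'=-\varsigma F$ and $F''\le(1+2\varsigma^2)F\le(2+\varsigma)F$, that is, $F''+F'-2F\le0$.
The fundamental solution $(e^x-e^{-2x})/3$ has the sign of $x$, so variation of constants gives, for all real $x$,
\[
F(x)\le\frac{(2-\varsigma(0))e^x+(1+\varsigma(0))e^{-2x}}{3Q}.
\]
By Eqs.~\eqref{expplus} and \eqref{expminus}, both exponentials have average at most $Q/(Q-5)$.
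Hence $1/\kappa_2\ge Q-5\ge1/v-7$. \qed

\app{B}{Growth of the coefficients}

In Appendices B--E the constants $c,C>0$ depend only on $\Lambda$ and may change from line to line.
We write $\lambda=1/|\hbar|$ and $\theta=\arg\hbar\in(-\pi/2,\pi/2)$. Estimates are for $\lambda\ge C$.
The bookkeeping in this appendix is that of analytic symbols \cite{sjostrand82}.

Let $\bar t=\min(t-t_-,1)$. Comparison with constant coefficients gives $c_0\bar t\le\omega\le\sqrt\Lambda$ for some $c_0=c_0(\Lambda)>0$.
For $d=k+2\ell-1\ge1$, set $M_{\ell k}=\sup_te^{-d\bar t}|u_{\ell k}|$.
The equation for $e^{-d\bar t}u_{\ell k}$ has damping $(k+1)\omega+d\,\mathbb I_{\bar t<1}$. This is at least $c(k+1)$, because $d\ge(k+1)/3$.
Degrees add in the quadratic term of Eq.~\eqref{recursion}, and $u_{\ell-1,k+2}$ also has degree $d$. Therefore
\[
M_{\ell k}\le C\Big[(k+2)M_{\ell-1,k+2}+\sum M_{\ell_1k_1}M_{\ell_2k_2}+\mathbb I_{\ell=0}\Big],
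\]
where the sum is over $\ell_1+\ell_2=\ell$ and $d_1+d_2=d$, with $d_1,d_2\ge1$.
Let $m_d=\sum_\ell[\epsilon/(d+1)]^\ell M_{\ell,d+1-2\ell}$.
Since $k+2\le d+1$ when $\ell\ge1$,
\[
m_d\le C\Big[\epsilon m_d+\sum_{d_1+d_2=d}m_{d_1}m_{d_2}+1\Big].
\]
Take $\epsilon=1/(2C)$. The series $\sum_d m_dz^d$ is then majorized by the solution of $y=2C[y^2+z/(1-z)]$ with $y(0)=0$, which is analytic near $0$.
Thus $m_d\le C^d$.
Using $(k+2\ell)^\ell\le e^{k+2\ell}\ell!$, we get $|u_{\ell k}|\le C^{k+\ell}\ell!$.
So $u_\ell=\sum_ku_{\ell k}x^k$ is holomorphic on a fixed disc, and
\begin{equation}\label{symbol}
|u_\ell(t,x)|\le C^{\ell+1}\ell!\qquad(t\in I,\ |x|\le c).
\end{equation}

Choose $N=\lfloor c\lambda\rfloor$ so that $|\hbar^\ell u_\ell|\le C4^{-\ell}$ for $\ell\le N$, and put $\hat u=\sum_{\ell<N}\hbar^\ell u_\ell$.
The residual of $\hat u$ in Eq.~\eqref{burgers} is
\[
-\frac{\hbar^N}2\partial_x^2u_{N-1}+\frac12\partial_x\sum_{i,j<N\le i+j}\hbar^{i+j}u_iu_j=\Oh(e^{-c\lambda})
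\]
on a smaller disc. Define $W=\int_0^x\hat u$ and $E(t)=\frac12(\hat u_x-\hat u^2/\hbar)|_{x=0}$. Then
\begin{gather}
W=\omega x^2/2+\Oh(|x|^3+|\hbar x|),\qquad E=\omega/2+\Oh(|\hbar|),\label{Wform}\\
\Big(\partial_t-\frac\hbar2\partial_x^2+\frac{a\Phi}\hbar-E\Big)e^{-W/\hbar}=\Oh(e^{-c\lambda})\,e^{-W/\hbar}.\label{wkb}
\end{gather}

Let $\mathcal G$ be the class of functions on the half-disc that admit coefficients $F_j$ with $|F-\sum_{j<L}F_j\hbar^j|\le C^{L+1}L!\,|\hbar|^L$ for all $L\ge0$. Holomorphy is not required.
We use three elementary facts.

First, $\mathcal G$ contains every function that is $\Oh(e^{-c\lambda})$, since $e^{-c\lambda}\le L!/(c\lambda)^L$.

Second, it contains the truncation at $N$ of a series obeying Eq.~\eqref{symbol}. For $L\le N$ the bounds on the remaining terms decrease geometrically. For $N\le j<L$ one uses $j!\lambda^{L-j}\le C^LL!$.

Third, it is stable under composition with a function, of one or several variables, that is holomorphic and bounded on a fixed neighborhood of $F_0$.
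For $L|\hbar|\le c$, replace $F$ by its partial sum and apply Cauchy's estimate on the circle of radius $2c/L$. This also bounds the new coefficients by $C^{j+1}j!$, and that bound suffices when $L|\hbar|>c$.

\app{C}{Complex coupling}

We combine a deformation of the $x$-axis, as in the theory of resonances \cite{hunziker}, with weighted estimates of Agmon type \cite{agmon}.
Fix a smooth function $h$ with $h(y)=y$ for $y\le1/2$, $h\le1$, $0<h'\le1$, and $h'$ proportional to $e^{-y}$ for large $y$. Put
\[
\gamma(y)=y+\eta h(y),\qquad \eta=e^{i\theta/2}-1,\qquad \mu(y)=\sqrt{1+y^2}-1 .
\]
The substitution $x=\gamma(y)$, $\Psi=\sqrt{\gamma'}\,\psi$ turns the Feynman--Kac equation into
\begin{equation}\label{contour}
(\partial_t+H)\Psi=0,\qquad\Psi(t_-)=\sqrt{\gamma'},\qquad
H=-\frac\hbar2\big(\partial_y\gamma'^{-2}\partial_y+S\big)+\frac{a_t\Phi(\gamma)}\hbar ,
\end{equation}
where $S=\gamma'^{-1/2}\big(\gamma'^{-1}(\gamma'^{-1/2})'\big)'$ is bounded.
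For complex $\hbar$ we take Eq.~\eqref{contour} as the definition of $\Psi$.
The operator $H$ is symmetric for the bilinear pairing $(F,G)=\int FG\,dy$.

\begin{lemma}\label{le:contour}
For $|\theta|\le\pi/2$ and real $y$, $\ \Re(e^{i\theta}\gamma'^{-2})\ge ch'$ and $\Re(e^{-i\theta}\Phi(\gamma))\ge c\,\Phi(y)$.
\end{lemma}

\begin{proof}
We may assume $\theta\ge0$.
Since $\gamma'=1-h'+h'e^{i\theta/2}$, we have $c\le|\gamma'|\le1$ and $h'\sin(\theta/2)\le\arg\gamma'\le\theta/2$.
So the argument of $e^{i\theta}\gamma'^{-2}$ lies in $[0,\frac\pi2(1-ch')]$, which gives the first bound.

For $y<0$, $e^{-i\theta}\Phi(\gamma)=y^2\int_0^1(1-s)e^{s\gamma}ds$.
The real part of this integral is bounded and harmonic in $\Re\gamma<0$, and equals $(1-\cos z)/z^2\ge0$ at $\gamma=iz$. It is therefore positive.

For $y>0$ we have $0\le\Im\gamma\le\min(\Re\gamma,1)$ and $\Re\gamma>0$, hence $\Re e^\gamma>1$.
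Thus $\arg(e^\gamma-1)\in[0,\pi/2)$, and it is nonzero when $\theta>0$.
It follows that the derivative $e^{-i\theta}(e^\gamma-1)\gamma'$ has positive real part.

So $\Re(e^{-i\theta}\Phi(\gamma))/\Phi(y)$ is positive for $y\neq0$.
Its limits at $y=0,-\infty,+\infty$ are $1$, $\cos(\theta/2)$ and $\Re e^{\eta h(\infty)-i\theta}$. They are positive and uniform in $\theta$, and compactness gives the second bound.
\end{proof}

\step{Existence and holomorphy}
Let $\mathcal V=\{F\in H^1(\mathbb R):\sqrt\Phi F\in L^2\}$.
We use Lions' theorem \cite[Chap.~3]{lions}: if the forms $H_t$ are measurable in $t$, uniformly bounded on $\mathcal V$, and uniformly coercive after adding a multiple of the $L^2$ product, then $F\mapsto(\dot F+H_tF,F(t_-))$ is an isomorphism from $L^2(I;\mathcal V)\cap H^1(I;\mathcal V')$ onto $L^2(I;\mathcal V')\times L^2$. The solutions are continuous in $L^2$ and obey the energy identity.

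For this paragraph only, let $\hbar$ and $\eta$ vary independently.
The form of $H$ meets these hypotheses when $\Re(\hbar\gamma'^{-2})$ has a positive lower bound and $1+\eta$, $(1+\eta)/\hbar$ and $e^{\eta h(\infty)}/\hbar$ have positive real parts.
These conditions define an open set. It contains $(\hbar,e^{i\phi}-1)$ whenever $\Re\hbar>0$ and $\phi$ lies between $0$ and $\theta/2$.
The hypotheses survive conjugation by $e^{b(t)\mu}$ if $|\dot b|$ is small. By uniqueness, the solution does not depend on the weight.

Take $b=\epsilon(t-t_--\frac12)$ for $\Psi^-$ and the mirror weight for $\Psi^+$.
The weighted initial data are in $L^2$, and the two weights add up to $\epsilon(|I|-1)>0$.
Hence $Z_n=\int\gamma^n\Psi^-\Psi^+dy$, evaluated at $t=0$, converges.
It is holomorphic in $(\hbar,\eta)$, because the inverse of a holomorphic family of isomorphisms is holomorphic.
For small real $\eta$ the deformation is a change of variable, so $Z_n$ does not depend on $\eta$. By continuation it is constant along the whole arc $\eta=e^{i\phi}-1$.
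Thus, with our choice of $\eta$, $Z_n$ is the holomorphic extension of $\int x^n\psi^-\psi^+dx$ to $\Re\hbar>0$.

\begin{lemma}\label{le:weight}
Let $\|F\|_b=\|e^{b\lambda\mu}F\|_{L^2}$. There is $b_1=b_1(\Lambda)>0$ such that, if $|b|,|\dot b|\le b_1$ and $(\partial_t+H-E)\rho=\mathcal R$, then for $0\le t-t'\le2$
\[
\|\rho(t)\|_{b(t)}\le C\|\rho(t')\|_{b(t')}+C\int_{t'}^t\|\mathcal R(s)\|_{b(s)}ds .
\]
\end{lemma}

\begin{proof}
For a real Lipschitz weight $\Gamma$ and $F=e^\Gamma\rho$, integration by parts gives
\begin{equation}\label{form}
(e^{2\Gamma}\bar\rho,H\rho)=\int\frac{\hbar}{2\gamma'^2}\Big(|F'|^2-\Gamma'^2|F|^2+2i\Gamma'\Im(F'\bar F)\Big)+\int\Big(\frac{a\Phi(\gamma)}\hbar-\frac{\hbar S}2\Big)|F|^2 .
\end{equation}
By Lemma~\ref{le:contour} and Young's inequality, its real part is at least
$\int[c\lambda\Phi-C\Gamma'^2/(\lambda h')-C]\,|F|^2$.
Take $\Gamma=b\lambda\mu$. Since $\mu\le C\Phi$ and $\mu'^2/h'\le C\Phi$, the term $c\lambda\Phi$ absorbs both $\dot\Gamma$ and the term in $\Gamma'^2$ when $b_1$ is small.
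The energy identity and Gronwall's lemma finish the proof.
\end{proof}

\app{D}{Uniformity in the record length}

Let $\chi$ be a smooth cutoff, supported in $(-\delta,\delta)$ and equal to $1$ on $[-\delta/2,\delta/2]$, where $\delta=\delta(\Lambda)<1/2$ is small.
On its support $\gamma=e^{i\theta/2}y$. Define
\[
\varphi=\lambda^{1/4}\chi(y)\,e^{-W(t,\gamma(y))/\hbar},\qquad b(t)=b_0(4\bar t-1),\qquad 4b_0=\min(c_0,b_1).
\]
Then $\omega-b\ge b_0$. By Eq.~\eqref{Wform}, $e^{b\lambda\mu}|e^{-W/\hbar}|\le Ce^{-b_0\lambda y^2/4}$ for $|y|\le\delta$.
The derivatives of $\chi$ vanish on $|y|<\delta/2$, so Eq.~\eqref{wkb} gives
\begin{equation}\label{quasi}
(\partial_t+H-E)\varphi=\mathcal R,\qquad\|\mathcal R\|_{b(t)}\le Ce^{-c\lambda},\qquad\|\varphi\|_{b(t)}\le C .
\end{equation}
The main point is that these errors do not accumulate.

\begin{lemma}\label{le:memory}
For every $t\in I$ there is a number $z\ne0$ with $\|\Psi(t)/z-\varphi(t)\|_{b(t)}\le Ce^{-c\lambda}$.
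\end{lemma}

\begin{proof}
Multiply $\Psi$ by $\lambda^{1/4}e^{-i\theta/4}\exp\int_{t_-}^tE$, so that $(\partial_t+H-E)\Psi=0$.
At time $t_-$ the difference $\Psi-\varphi$ is $\Oh(\lambda^{1/4})$ and vanishes on $|y|\le\delta/2$, while $b=-b_0$.
Lemma~\ref{le:weight} thus proves the claim, with $z=1$, for $t\le t_-+2$.
From now on $t\ge t_1\equiv t_-+1$, so that $\omega\ge c_0$.

\step{Splitting off the leading mode}
Let $\tilde\omega$ solve $\partial_t\tilde\omega=\tilde\omega^2-a$ with $\tilde\omega(t_+)=1$. It stays in $[\Lambda^{-1/2},\Lambda^{1/2}]$.
Put $Y=\sqrt\lambda\,y$ and $\tilde\varphi=\lambda^{1/4}\chi e^{-\tilde\omega Y^2/2}$.
On the support of $\chi$,
\[
H=-\tfrac12\partial_Y^2+\tfrac12aY^2+\Oh(\lambda^{-1/2}|Y|^3).
\]
Hence $(-\partial_t+H-\tilde\omega/2)\tilde\varphi=\Oh(\lambda^{-1/2})$ in $L^2$. Also $(\tilde\varphi,\varphi)=\sqrt{2\pi/(\omega+\tilde\omega)}+o(1)$.
We can therefore write $\Psi=z(t)\varphi+\rho$ with $(\tilde\varphi,\rho)=0$, and then
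\[
(\partial_t+H-E)\rho=-\dot z\varphi-z\mathcal R .
\]
Differentiating the constraint $(\tilde\varphi,\rho)=0$ yields
\begin{equation}\label{zdot}
|\dot z|\le C\lambda^{-1/2}\|\rho\|+Ce^{-c\lambda}|z| .
\end{equation}

\step{Decay of the remainder}
Set $\Omega=(\omega+\tilde\omega)/2$ and $\Delta=(\omega-\tilde\omega)/2$. The two Riccati equations imply
\[
a-\Delta^2-\dot\Delta=\Omega^2 .
\]
For a large constant $K$, take $\Gamma=\frac12\Delta\min(Y^2,K^2)$ and $F=e^\Gamma\rho$ in Eq.~\eqref{form}.
On $|Y|\le K$ we have $\hbar\gamma'^{-2}=1/\lambda$, so the cross term is imaginary.
Outside this region $\Gamma'=0$, and the kinetic term has nonnegative real part.
Moreover $\Re(\Phi(\gamma)/\hbar)\ge\frac12\min(Y^2,K^2)-o(1)$ as $\lambda\to\infty$. This follows from Taylor's formula for $|Y|\le\lambda^{1/8}$, and from Lemma~\ref{le:contour} otherwise.
Therefore, with all integrals in $dy$,
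\begin{equation}\label{oscillator}
\Re(e^{2\Gamma}\bar\rho,H\rho)-\int\dot\Gamma|F|^2\ge\frac12\int_{|Y|\le K}|\partial_YF|^2+\frac{\Omega^2}2\int\min(Y^2,K^2)|F|^2-o(1)\|F\|^2 .
\end{equation}

We now localize as in Ref.~\cite{simon}.
Choose $\chi_1^2+\chi_2^2=1$, with $\chi_1=1$ on $|Y|\le K/2$, $\chi_1=0$ on $|Y|\ge K$, and $|\partial_Y\chi_i|\le C/K$.
Pointwise, $|\partial_YF|^2\ge|\partial_Y(\chi_1F)|^2-CK^{-2}|F|^2$.
The function $\tilde\varphi e^{-\Gamma}$ is real and orthogonal to $F$. It equals $\lambda^{1/4}e^{-\Omega Y^2/2}$ on $|Y|\le K$, and it is at most $\lambda^{1/4}e^{-cY^2}$ everywhere.
So the component of $\chi_1F$ along the ground state of $-\frac12\partial_Y^2+\frac12\Omega^2Y^2$ is $\Oh(e^{-cK^2})\|F\|$.
The next eigenvalue of this oscillator is $3\Omega/2$. The right side of Eq.~\eqref{oscillator} is thus at least
\[
\frac{3\Omega}2\|\chi_1F\|^2+\frac{\Omega^2K^2}8\|\chi_2F\|^2-\big(CK^{-2}+o(1)\big)\|F\|^2\ge\frac{5\Omega}4\|F\|^2,
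\]
if first $K$ and then $\lambda$ are large in terms of $\Lambda$.
Since $\Re E\le\Omega+o(1)$, the energy identity gives
\[
\partial_t\|F\|\le-c\|F\|+C|\dot z|+Ce^{-c\lambda}|z| .
\]
The norms $\|F\|$ and $\|\rho\|$ are equivalent. By Eq.~\eqref{zdot}, the ratio $\epsilon=\|F\|/|z|$ obeys
\[
\dot\epsilon\le-c\epsilon+C(1+\epsilon)(\lambda^{-1/2}\epsilon+e^{-c\lambda}).
\]
Suppose that $\epsilon(t_1)$ is bounded by a constant depending only on $\Lambda$. For large $\lambda$, $\epsilon$ then stays bounded, $z$ cannot vanish by Eq.~\eqref{zdot}, and
\begin{equation}\label{forget}
\epsilon(t)\le\epsilon(t_1)e^{-c(t-t_1)}+Ce^{-c\lambda}.
\end{equation}

In the present case $\epsilon(t_1)\le Ce^{-c\lambda}$.
For $t\ge t_-+2$, apply Lemma~\ref{le:weight} to $\Psi/z(t-1)-\varphi$ on $[t-1,t]$, with a weight rising linearly from $0$ to $3b_0=b(t)$. This gives
\begin{equation}\label{upgrade}
\|\Psi(t)/z(t-1)-\varphi(t)\|_{b(t)}\le C\epsilon(t-1)+Ce^{-c\lambda},
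\end{equation}
and the lemma follows.
\end{proof}

\step{Proof of Theorem~\ref{th:borel}}
Since $|I|\ge2$, the forward and backward weights at $t=0$ add up to at least $2b_0$, and $P\ge c_0$.
For complex $|\beta|\le1$ we have $|e^{\beta\gamma}|\le e^{|y|}\le Ce^{2b_0\lambda\mu}$.
Lemma~\ref{le:memory} and the Cauchy--Schwarz inequality give, at $t=0$,
\begin{equation}\label{generating}
G(\beta)\equiv\frac1{z^-z^+}\int e^{\beta\gamma}\Psi^-\Psi^+dy
=\sqrt\lambda\int\chi^2e^{\beta\gamma-(W^-+W^+)/\hbar}dy+\Oh(e^{-c\lambda}).
\end{equation}
Write $W^-+W^+=W_0+\hbar W_1$, where $W_0=Px^2/2+\Oh(x^3)$ does not depend on $\hbar$.
The equation $W_0=\zeta^2/2$ defines a holomorphic coordinate $\zeta\approx\sqrt Px$ on a disc of fixed radius. We take $\delta$ small compared with this radius.
By Appendix B, the amplitude $\mathcal A=e^{\beta x-W_1}dx/d\zeta$ belongs to $\mathcal G$, uniformly in $\zeta$ and $\beta$. Its coefficients $\mathcal A_j(\zeta)$ are holomorphic and bounded by $C^{j+1}j!$.

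Discard the region $|y|\ge\delta/2$ and straighten the remaining path in the $\zeta$-plane. Both steps cost $\Oh(e^{-c\lambda})$, since $\Re(\zeta^2/\hbar)\ge c\lambda$ on the discarded and the connecting pieces. Thus
\[
G(\beta)=\int_{|Y|\le c\sqrt\lambda}\mathcal A(\sqrt\hbar\,Y,\hbar)\,e^{-Y^2/2}dY+\Oh(e^{-c\lambda}).
\]
Replace $\mathcal A$ by $\sum_{j<L}\hbar^j\mathcal A_j$, at a cost $C^{L+1}L!\,|\hbar|^L$.
Then replace each $\mathcal A_j$ by its Taylor polynomial of degree $2(L-j)-1$, and extend the integral to $\mathbb R$.
For each $j$ these two steps cost at most
\[
C^{L+1}j!\,|\hbar|^L\int Y^{2(L-j)}e^{-Y^2/2}dY\le C^{L+1}j!\,(L-j)!\,|\hbar|^L\le C^{L+1}L!\,|\hbar|^L .
\]
Odd powers of $Y$ integrate to zero. Hence $G\in\mathcal G$ uniformly in $\beta$, with leading term $\sqrt{2\pi/P}$.

For small $\nu_0$ it follows that $G$ has no zeros and that $\ln G\in\mathcal G$. Up to terms independent of $\beta$, its expansion is that of Eq.~\eqref{formal}.
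In particular $Z_0\ne0$. So $\kappa_n=\partial_\beta^n\ln G(0)$, which is a polynomial in the ratios $Z_k/Z_0$, is holomorphic on the half-disc.
Cauchy's estimate in $\beta$ gives Eq.~\eqref{gevrey}.

Finally we use the Nevanlinna--Sokal theorem \cite{sokal}. If a function is holomorphic on the disc $\Re(1/\nu)>1/\nu_0$ and has remainders bounded there as in Eq.~\eqref{gevrey}, then its Borel transform converges near $0$, continues along the positive axis, and returns the function through the integral \eqref{borelsum}.
This disc lies inside our half-disc. \qed

\app{E}{Locality}

We prove Theorem~\ref{th:local}. Now $\hbar>0$ and $\gamma(y)=y$, and we build $\varphi$ and $\tilde\varphi$ on $I_R$.
If $t_-\ge-R$, Lemma~\ref{le:memory} applies to $\psi^-$ unchanged.
Otherwise let $\psi_0=\psi^-(-R,\cdot)$ and $m_0=\int_{|x|\le\sqrt\hbar}\psi_0$.

By Appendix A, $\psi_0$ is log-concave, and $|(\ln\psi_0)'(0)|\le1/2$ by Eq.~\eqref{center}. This holds whatever $a$ is outside $I_R$.
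So $e^{-|x|/2}\psi_0(x)$ decreases with $|x|$ on each half-line, and $\psi_0(x)\le m_0\hbar^{-1/2}e^{|x|/2}$ for $|x|\ge\sqrt\hbar$. Consequently
\begin{equation}\label{incoming}
\int e^{-c\lambda\mu}\psi_0\,dx\le Cm_0 .
\end{equation}

The kernel $\mathcal P(x,x')$ that propagates $\psi$ from $-R$ to $t_1=-R+1$ is the heat kernel times the average of $\exp(-\lambda\int a\Phi)$ over a Brownian bridge.
If $|x|,|x'|\le\sqrt\hbar$, the bridge stays in $[-2\sqrt\hbar,2\sqrt\hbar]$ with probability at least $c$. Hence $\mathcal P\ge c\sqrt\lambda$ there.

For an upper bound, Jensen's inequality gives $\int a\Phi\ge\Phi(\bar X)/\Lambda$. Here $\bar X=(x+x')/2+\sqrt{\hbar/12}\,Z$ is the time average of the bridge, and $Z$ is standard normal.
From $\mu(y+y')\le2\mu(y)+2\mu(y')$, $\mu(y)\le y^2/2$ and $\mu\le C\Phi$ we get
\[
\mu(x)+\mu(x')\le C\big[(x-x')^2+\hbar Z^2+\Phi(\bar X)\big].
\]
Hence $\mathcal P\le C\sqrt\lambda\,e^{-c\lambda[\mu(x)+\mu(x')]}$ for a small $c$.

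Together with Eq.~\eqref{incoming}, these bounds show that a constant multiple $\Psi$ of $\psi^-(t_1,\cdot)$ satisfies
\[
c\lambda^{1/4}\,\mathbb I_{|x|\le\sqrt\hbar}\le\Psi\le C\lambda^{1/4}e^{-c\lambda\mu}.
\]
Thus $\|\Psi\|\le C$ and $(\tilde\varphi,\Psi)\ge c$, so that $\epsilon(t_1)\le C$.
Eqs.~\eqref{forget} and \eqref{upgrade} now give Lemma~\ref{le:memory} at $t=0$, with an extra error $Ce^{-cR}$.
The same holds for $\psi^+$.
So Eq.~\eqref{generating} holds with this extra error, and with $W^\pm$ computed on $I_R$.
For $R\ge A$ large, $G$ stays close to $\sqrt{2\pi/P}$, and the error passes to $\ln G$. Cauchy's estimate in $\beta$ completes the proof. \qed

\app{F}{Statistics of the shape corrections}

\step{Proof of Proposition~\ref{pr:scaling}(i)}
Every solution of Eq.~\eqref{map} satisfies
\begin{equation}\label{slope}
\dot\xi^2\le2e^\xi+\hbar^2/4 .
\end{equation}
Indeed, $\mathcal E=\dot\xi^2/2-e^\xi$ is constant between events, and $\dot\xi$ only jumps downwards.
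If $\dot\xi_t>0$, go back to the last time at which $\dot\xi=0$. There $\mathcal E<0$, and the events in between have lowered $\mathcal E$.
If $\dot\xi_t<-\hbar/2$, go forward to the first time at which $\dot\xi=-\hbar/2$. There $\mathcal E\le\hbar^2/8$, and the events in between have raised $\mathcal E$.
Both times exist by the boundary conditions. The remaining case is trivial.

For $|t|\le R+1$, let $\chi$ be a translate of a fixed cutoff, supported in $[t-1,t+1]$ and equal to $1$ on $[t-\frac12,t+\frac12]$. Put $Q_t=\int\chi^2e^\xi$.
Testing Eq.~\eqref{map} against $\chi^2$ and using Eq.~\eqref{slope},
\[
\Big|Q_t-\hbar\sum_{w\in D}\chi(w)^2\Big|=2\Big|\int\chi\dot\chi\dot\xi\Big|\le C(Q_t+\hbar^2)^{1/2}.
\]
By hypothesis $\hbar\sum\chi(w)^2$ lies between two positive constants depending on $\Lambda_0$. So does $Q_t$, for small $\hbar$.
For $|t|\le R$, Eq.~\eqref{slope} then bounds the oscillation of $\xi$ on $[t-1,t+1]$. With the two bounds on $Q_t$, this gives $|\xi_t|\le C$. \qed

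\step{Proof of Proposition~\ref{pr:scaling}(ii)}
The counting measure $\mathcal N$ of the events has intensity $r_t/(\alpha\hbar)$, where $r_t/\alpha=\exp(\sqrt\hbar B_t-\hbar t/2)$ and $B$ is a two-sided Brownian motion.
Since $\nu R\to0$, with probability tending to one $r/\alpha\in[\frac12,2]$ on $[-4R,4R]$.
Chebyshev's inequality on a grid of mesh $1/2$ then shows that the counting hypothesis, with an absolute $\Lambda_0$, fails with probability $\Oh(\nu R)$.
We work on the event where it holds. By (i), $|\xi|\le C$ on $[-3R,3R]$.

Following Ref.~\cite{auconi}, we compare $\xi$ with the linear smoother
\[
\zeta_t=\frac12\int_{-3R}^{3R}e^{-|t-s|}\big(\hbar\,\mathcal N(ds)-ds\big).
\]
It is bounded on our event.
The Poisson variance formula and the bound $\E(r_s/\alpha-1)^2\le C\nu|s|$ give $\E(\zeta_t^2+\dot\zeta_t^2)\le C\nu(1+|t|)$.
Let $\Xi=\sup_{|t|\le3R}|\zeta_t|/(1+t^2)$. Sobolev's inequality, summed over unit intervals, yields $\E\,\Xi^2\le C\nu$.

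The point masses cancel in the equation for $\Delta=\xi-\zeta$, which is
\[
\ddot\Delta=k_t\Delta+\Phi(\zeta),\qquad k_t=\frac{e^\xi-e^\zeta}{\xi-\zeta}\ge c^2 .
\]
Here $\Phi(\zeta)\le C\Xi(1+t^2)$ and $|\Delta_{\pm3R}|\le C$. The maximum principle gives
\[
|\Delta_t|\le C\Xi\,(C+t^2)+C\frac{\cosh(ct)}{\cosh(3cR)} .
\]
Since $e^{-cR}$ is smaller than every power of $\nu$, Eq.~\eqref{scaling} follows, even with the supremum taken over $|t|\le2R$.
Changing the reference rate to $e^{s_0^*}$ replaces $a_t$ by $a_{t/\sqrt{a_0}}/a_0$ and $\nu$ by $\nu/\sqrt{a_0}$.
As $a_0=1+\Oh_P(\sqrt\nu)$, the conclusions persist. \qed

\step{Proof of Theorem~\ref{th:shape}}
Constants may now depend on $n$ and $M$.
By Theorem~\ref{th:local} and Proposition~\ref{pr:scaling}, it suffices to expand finitely many coefficients $\kappa^R_{n,j}$.

For $s\in[0,1]$, solve Eq.~\eqref{recursion} with $a=1+sf$, starting at $-R$ from the stationary values.
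Then $\omega\ge\Lambda^{-1/2}$, so every equation has damping at least $c$, and every $u_{\ell k}$ is bounded.
At $s=1$, the differences between this solution and the one started from zero obey a homogeneous triangular linear system, with bounded coefficients and damping at least $c$.
They are therefore $\Oh(e^{-cR})$ at $t=0$, which is negligible.

Each derivative $\partial_s^pu_{\ell k}$ with $p\ge1$ solves a damped linear equation with zero initial value. Its source is a polynomial in $f$ and in earlier derivatives, of total order $p$.
By induction,
\[
|\partial_s^pu_{\ell k}(t)|\le C\|f\|_*^p(1+t^2)^p .
\]
Since $P\ge c$, it follows that $|\partial_s^p\kappa_{n,j}|\le C\|f\|_*^p$. Taylor's formula in $s$ and Eq.~\eqref{scaling} prove Eq.~\eqref{double}.

It remains to compute the terms.
Those without $f$ are given by Eq.~\eqref{homog}.
The sum in Eq.~\eqref{variance} is the resolvent expansion of $\kappa_{2,1}=2g_{0,0}$ around the Green function $\frac12e^{-|t-t'|}$.
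Next we linearize the Riccati equation and Eq.~\eqref{firstfour} at the stationary solution. With $e_j=e^{-j|t|}$, the values at $f=0$ and the first variations are
\[
\begin{array}{c|c|l}
 & f=0 & \delta/\delta f_t\\ \hline
P & 2 & e_2\\[2pt]
U_{02} & \frac13 & -\frac12e_2+e_3\\[2pt]
U_{03} & \frac1{18} & \frac19e_2-\frac23e_3+\frac{13}{18}e_4\\[2pt]
U_{10} & \frac13 & -\frac16e_1+\frac23e_2-\frac12e_3\\[2pt]
U_{11} & \frac1{36} & \frac1{18}e_1+\big(\frac{|t|}4-\frac{41}{36}\big)e_2+\frac{13}6e_3-\frac{13}{12}e_4
\end{array}
\]
Differentiating Eq.~\eqref{low} gives
\[
\delta\kappa_{3,2}=\tfrac12\delta P-\delta U_{02},\qquad
\delta\kappa_{2,2}=-\tfrac{17}{72}\delta P+\delta U_{02}-\tfrac32\delta U_{03}+\tfrac13\delta U_{10}-\delta U_{11}.
\]
By the table, the two kernels are $e_2-e_3$ and $\mathcal M_t$. \qed

\medskip
Finally, regard $\kappa_{1,1}$ in Eq.~\eqref{low} as a function of the observation time.
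Differentiating twice with Eq.~\eqref{firstfour} and its time reversal gives $\ddot\kappa_{1,1}=a(\kappa_{1,1}+1/P)$.
Since $1/P=g_{t,t}$, the bounded solution of this equation is Eq.~\eqref{mean}.

\end{document}
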